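\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Short Proof of the Edgeworth Expansion for Spiked Eigenvalues in Factor Analysis via Chi-Square Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In factor analysis (FA), inference about the factors often rests on the distribution of the leading sample eigenvalues. Jha and Barnett (2022) stated a first-order \emph{Edgeworth expansion} for these eigenvalues under a Gaussian factor model with strong factors. We give a short proof. After rescaling, a spiked eigenvalue equals a chi-square variable, plus an independent quadratic form, plus a remainder that is small in every moment. It therefore inherits the classical expansion of the chi-square distribution. The statement as printed is false without two amendments: the centering must refer to the eigenvalue being standardized, and the spikes must be quantitatively separated. We give a counterexample for each. The amended theorem allows shrinking gaps, spikes of different orders and a growing number of factors. As a byproduct, we obtain the centering and scaling parameters in closed form.
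\end{abstract}

\section{Introduction}

\subsection{Motivation}
A factor model explains the dependence among $p$ features through $r$ latent variables, each of which produces a large, or \emph{spiked}, eigenvalue of the covariance matrix. A spiked sample eigenvalue is approximately normal, but its distribution is skewed in finite samples. An Edgeworth expansion measures this skewness and corrects for it.

Jha and Barnett (2022) \cite{jb} present such an expansion, their Theorem 3.3, as their main theoretical result, and use it to tune a subsampling procedure for the number of factors. Their polynomial is written in terms of the Marchenko-Pastur (MP) law and the Bai-Silverstein central limit theorem, which suggests that the result needs detailed random matrix theory. In this paper, we show that under their signal strength assumption the only Edgeworth expansion needed is that of $\chi^2_n$.

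\subsection{Existing methods for expanding the distribution of a spiked eigenvalue}
Earlier work follows three approaches. The first keeps the dimension and the covariance matrix fixed. Lawley (1956) \cite{lawley} computed the bias of a simple sample eigenvalue to order $n^{-1}$. Sugiura (1973) \cite{sugiura} and Muirhead and Chikuse (1975) \cite{mc} expanded its distribution. The bias and skewness terms that appear below are theirs.

The second approach lets $p$ grow with $n$ and keeps the spikes fixed. Building on the rotation and Schur complement argument of Paul (2007) \cite{paul}, Yang and Johnstone (2018) \cite{yj} treated one Gaussian spike. They condition on the noise eigenvalues, expand a sum of non-identically distributed variables, and average using the theorem of Bai and Silverstein (2004) \cite{bs}. Yang (2019) \cite{yang} developed the Gaussian theory further, and Wei, Hu, and Bai (2025) \cite{whb} treated several spikes with non-Gaussian data.

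The third approach lets the spikes diverge. Cai, Han, and Pan (2020) \cite{chp} proved asymptotic normality in this regime. For the Edgeworth term, Jha and Barnett \cite{jb} adapt the argument of \cite{yj} to a substitute covariance matrix. They then bound the signal-noise cross product by the trace method and return to the sample covariance matrix by the delta method. We know of no other treatment of the Edgeworth term in this regime.

\subsection{Other related works}
\begin{enumerate}
\item Chi-square approximations to sample eigenvalues are not new. Takemura and Sheena (2005) \cite{ts} and Shimizu and Hashiguchi (2023) \cite{sh} obtained them for widely dispersed population eigenvalues. Closest in spirit to our decomposition, Johnstone and Nadler (2017) \cite{jn} approximated the largest root under a rank-one alternative by combinations of chi-square variables, using a small-noise perturbation.
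\item Jirak and Wahl (2018) \cite{jw} and Wahl (2019) \cite{wahl} developed eigenvalue expansions governed by relative gaps. Our Lemma \ref{lem} is an elementary second-order bound of this type. Its first step is the inequality of Ostrowski (1959) \cite{ostrowski}, and its second is the Schur complement used in \cite{paul,yj}.
\end{enumerate}

\subsection{Overview}
We consider the $n\times p$ data matrix
\begin{equation}\label{model}
\X=Z\Theta^{1/2}\Lambda^\top+\mathcal E,\qquad \Theta=\diag(\theta_1\ge\dots\ge\theta_r>0),
\end{equation}
with factor scores $Z$, loadings $\Lambda$ and noise $\mathcal E$. The population spikes are $l_j=1+\theta_j$, and $\hat l_i$ is the $i^{th}$ largest eigenvalue of $\X^\top\X/n$. Theorem 3.3 of \cite{jb} asserts that, for $l_1>\dots>l_r$ and uniformly in $x$,
\begin{equation}\label{edge}
P\Big(\frac{n^{1/2}(\hat l_i-\rho_i)}{\sigma_i}\le x\Big)=\Phi(x)+n^{-1/2}p_1(x)\phi(x)+o(n^{-1/2}),
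\end{equation}
where
\begin{equation}\label{poly}
p_1(x)=\tfrac16\kappa_{2}^{-3/2}\kappa_{3}(1-x^2)-\kappa_{2}^{-1/2}\mu(g).
\end{equation}
Here $g(\lambda)=(\rho_i-\lambda)^{-1}$, $\kappa_2=2F_{\gamma_n}(g^2)$ and $\kappa_3=8F_{\gamma_n}(g^3)$. The functionals $F_{\gamma_n}$ and $\mu$ are recalled in Section \ref{methods}.

This assertion cannot be proved exactly as printed, and we amend it in two places.

First, \cite{jb} defines $\rho_i$ and $\sigma_i$ as the average and standard deviation of eigenvalues of \emph{subsampled} matrices. These eigenvalues can be of smaller order than $\hat l_i$, and then (\ref{edge}) fails. We take $\rho_i$ and $n^{-1/2}\sigma_i$ to be the mean and standard deviation of $\hat l_i$ itself. This appears to be the intended meaning, since \cite{jb} remarks after the theorem that in practice the parameters can be computed only for submatrices. Monte Carlo versions of these moments are also covered.

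Second, the spikes depend on $n$, so strict inequalities do not keep them apart. If two spikes merge too quickly, $\hat l_i$ is not even asymptotically normal. We add a separation condition that holds, in particular, whenever $r$ is fixed and the ratios $l_j/l_i$, $j\ne i$, stay away from one.

With these amendments we prove (\ref{edge}) for every spike, with the same polynomial, uniformity and error term, and with no upper bound on the spikes. The proof rests on the decomposition
\[
\frac{n\hat l_i}{l_i}=\chi^2_n+\sum_{j\ne i}\frac{l_j}{l_i-l_j}\,\xi_j^2+\text{remainder},
\]
where the $\xi_j$ are standard normal and independent of the $\chi_n^2$ term. Because of this independence, the sum only shifts the mean at order $n^{-1/2}$, and centering removes the shift.

\emph{Organization of the paper}. We make three contributions: i) a short proof of the amended expansion, ii) closed forms for its centering and scaling, and iii) counterexamples to the printed statement and to the coverage guarantee that \cite{jb} draws from it. Section \ref{methods} gives the assumptions and the classical facts we use. Section \ref{theory} states the results, and Section \ref{disc} discusses their limits. All proofs are in the Appendix. No result of \cite{jb} is used.

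\section{Methods}\label{methods}

\subsection{Notations and Preliminaries}
We write $\lambda_i(A)$ for the $i^{th}$ largest eigenvalue of a symmetric matrix, $\|A\|$ for the spectral norm, $|v|$ for the Euclidean norm, and $\|Y\|_k=(E|Y|^k)^{1/k}$. Constants $C$ and $C_k$ do not depend on $n$. The index $i\le r$ is given, and sums over $j\ne i$ run over $j\le r$. Put
\[
c_j=\frac{l_j}{l_i-l_j}\quad(j\ne i),\qquad \Delta=\max\Big\{1,\max_{j\ne i}|c_j|\Big\}.
\]
We assume the following.
\begin{enumerate}[label=B.\arabic*]
\item\label{b1} (\emph{Loadings}) $\Lambda^\top\Lambda=I_r$.
\item\label{b2} (\emph{Normality}) The entries of $Z$ and $\mathcal E$ are independent $N(0,1)$ variables.
\item\label{b3} (\emph{Signal Strength}) $\gamma_n=p/n\to\gamma\in(0,\infty)$, and $\theta_r\ge c\,p^{1+\delta}$ for some $c,\delta>0$.
\item\label{b4} (\emph{Separation}) For some $\eta>0$ and all large $n$, we have $r^{3/2}\Delta^2\le n^{1/2-\eta}$.
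\end{enumerate}
Assumptions \ref{b1}--\ref{b3} are A.1--A.6 of \cite{jb}, and \ref{b4} is the added condition. For fixed $r$ it holds as soon as $|l_j/l_i-1|\ge n^{-1/4+\epsilon}$ for some $\epsilon>0$ and all $j\ne i$. For bounded $\Delta$ it allows $r\le n^{1/3-\epsilon}$. Decreasing $\eta$ if necessary, we take $\eta\le\delta$. We always take $n$ large, so that $r<\min(n,p)$.

In (\ref{poly}), $F_{\gamma_n}(f)$ is the integral of $f$ against the MP law or its companion. Either one is a probability measure on $[0,(1+\sqrt{\gamma_n})^2]$, which is all we need. With $a_\pm=(1\pm\sqrt\gamma)^2$, the Bai-Silverstein mean is (see \cite[Section 3.2]{yj})
\begin{equation}\label{mu}
\mu(f)=\frac{f(a_-)+f(a_+)}4-\frac1{2\pi}\int_{a_-}^{a_+}\frac{f(\lambda)\,d\lambda}{\sqrt{(a_+-\lambda)(\lambda-a_-)}}.
\end{equation}
We use (\ref{mu}) only as a definition.

\subsection{Classical facts}
The proof of the expansion uses three standard results.
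\begin{enumerate}[label=F.\arabic*]
\item\label{f1} (\emph{Weyl monotonicity}) If $A\preceq B$, meaning that $B-A$ is positive semidefinite, then $\lambda_i(A)\le\lambda_i(B)$.
\item\label{f2} (\emph{Gaussian matrices}; \cite[Theorem II.13]{ds}, \cite[Corollary 5.35]{vershynin}) Let $A$ be $n\times m$ with independent $N(0,1)$ entries, and let $t\ge0$. With probability at least $1-2e^{-t^2/2}$, we have $\big||Av|-\sqrt n\big|\le\sqrt m+t$ for all unit vectors $v$. On this event $\|A^\top A-nI\|\le2\sqrt n(\sqrt m+t)+(\sqrt m+t)^2$. Integrating the tail gives
\[
\big\|\,\|A^\top A-nI\|\,\big\|_k\le C_k(\sqrt{nm}+m),\qquad k\ge1.
\]
\item\label{f3} (\emph{Chi-square expansion}) If $S\sim\chi^2_n$, then uniformly in $x$,
\[
P\Big(\frac{S-n}{\sqrt{2n}}\le x\Big)=\Psi_n(x)+o(n^{-1/2}),\qquad \Psi_n(x):=\Phi(x)+\frac{\sqrt2}{3\sqrt n}(1-x^2)\phi(x).
\]
This is the expansion for i.i.d.\ non-lattice sums \cite[Section XVI.4, Theorem 1]{feller}, applied to $\chi^2_1$, whose variance is $2$ and whose third cumulant is $8$.
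\end{enumerate}

\section{Theoretical results}\label{theory}
We first prove a deterministic inequality, then apply it to the factor model, and finally read off the expansion.

\subsection{Perturbation bound for a spiked eigenvalue}
Let $L=\diag(l_1,\dots,l_r)$, and let $G$ be an $n\times r$ matrix with columns $v_1,\dots,v_r$, where $v_i\ne0$. Define
\begin{equation}\label{defs}
S=|v_i|^2,\qquad \xi=\Big(\frac{v_j^\top v_i}{|v_i|}\Big)_{j\ne i},\qquad Q=\sum_{j\ne i}c_j\xi_j^2,\qquad w=\|G^\top G-nI\|.
\end{equation}

\begin{lemma}\label{lem}
Suppose that $l_j\ne l_i$ for $j\ne i$, and let $y=\lambda_i(L^{1/2}G^\top GL^{1/2})/l_i$. Then
\[
|y-S-Q|\le128\,\Delta^2\,\frac wn\Big(|\xi|^2+\frac{w^2}n\Big).
\]
\end{lemma}
\begin{proof}See Appendix \ref{a:lem}.\end{proof}

The lemma holds for every $G$, with no exceptional event, and involves the spikes only through $\Delta$. It therefore controls moments as well as probabilities, even when the spikes have different orders.

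\subsection{Chi-square decomposition}
After the features are rotated to the population eigenbasis, $\X\X^\top$ is exactly the sum of a rank-$r$ matrix and a pure noise matrix. There is no cross product to estimate, and \ref{b3} makes the noise negligible.

\begin{proposition}\label{prop}
Under \ref{b1}--\ref{b4},
\[
n\hat l_i/l_i=S+Q+R,\qquad Q=\sum_{j\ne i}c_j\xi_j^2,
\]
where $S\sim\chi_n^2$ and $\xi\sim N(0,I_{r-1})$ are independent, and $\|R\|_k\le C_kn^{-\eta}$ for every $k\ge1$.
\end{proposition}
\begin{proof}See Appendix \ref{a:prop}.\end{proof}

\subsection{First-order Edgeworth correction of the spiked eigenvalues}

\begin{theorem}\label{main}
Assume \ref{b1}--\ref{b4}, and let $\rho_i=E\hat l_i$ and $\sigma_i^2=n\Var(\hat l_i)$. Then (\ref{edge}) holds uniformly in $x\in\mathbb R$, with $p_1$ given by (\ref{poly}). It also holds with $p_1(x)=\frac{\sqrt2}3(1-x^2)$. Moreover,
\begin{equation}\label{parm}
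\rho_i=l_i\Big(1+\frac1n\sum_{j\ne i}\frac{l_j}{l_i-l_j}+o(n^{-1})\Big),\qquad \sigma_i=\sqrt2\,l_i\big(1+o(n^{-1/2})\big),
\end{equation}
and both expansions remain valid for any deterministic $\rho_i,\sigma_i$ satisfying (\ref{parm}).
\end{theorem}
\begin{proof}See Appendix \ref{a:main}.\end{proof}

\begin{remark}\label{mcrem}
The parameters may also be simulated. Take $M$ independent copies of $\hat l_i$, independent of $\X$, with $M/n\to\infty$. Let $\rho_i$ be their average and $\sigma_i^2$ be $n$ times their sample variance. Then the left side of (\ref{edge}) is still $\Psi_n(x)+o(n^{-1/2})$, uniformly in $x$. This is verified at the end of Appendix \ref{a:main}.
\end{remark}

\subsection{Comparison with the printed statement}
Neither amendment can simply be dropped. Both examples below satisfy all the hypotheses of \cite[Theorem 3.3]{jb}.

\begin{proposition}\label{counter}
Let $p=n$, and assume \ref{b1} and \ref{b2}.
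\begin{enumerate}[label=(\alph*)]
\item Let $r=1$, $\theta_1=n^2$ and $\Lambda=p^{-1/2}(1,\dots,1)^\top$. Let $\rho^\star$ be the average of the largest sample covariance eigenvalues of randomly chosen $\lfloor n/b\rfloor\times\lfloor p/b\rfloor$ submatrices, with $b=\lfloor n^{1/3}\rfloor$ as in \cite{jb}. Then $P(\hat l_1\le\rho^\star)\to0$. Hence (\ref{edge}) with $\rho_1=\rho^\star$ fails at $x=0$.
\item Let $r=2$, $\theta_1=n^2+1$ and $\theta_2=n^2$. Then no deterministic $\rho_1$ and $\sigma_1>0$ make $n^{1/2}(\hat l_1-\rho_1)/\sigma_1$ converge in distribution to $N(0,1)$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{a:counter}.\end{proof}

\subsection{Coverage Probability}
Theorem 3.5 of \cite{jb} is a coverage bound for the interval produced by their Algorithm 2. It does not follow from Theorem \ref{main}, and it cannot hold in the generality stated.

For each $\beta$ in a finite grid, the algorithm draws a $K\times M$ array of preliminary estimates. Given $\X$, these are i.i.d.\ and bounded, with a law that does not depend on $K$ or $M$. Let $\bar r_\beta$ and $\hat\omega_\beta$ be the sample mean and standard deviation of the $K$ row averages. Given a pilot estimate $r_0$, the algorithm selects the $\beta$ that minimizes $|\bar r_\beta-r_0-1|/\hat\omega_\beta$. We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. The coverage bound concerns the unrounded interval $\bar r_\beta-1\pm z_{1-\alpha/2}\hat\omega_\beta$. Let $\pi(\alpha,K,M)$ be the probability that this interval contains $r$.

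\begin{proposition}\label{cover}
For every $n$ and $M$,
\[
\limsup_{K\to\infty}\pi(0.05,K,4M)\le\liminf_{K\to\infty}\pi(0.2,K,M)+2P(r_0\ne r).
\]
\end{proposition}
\begin{proof}See Appendix \ref{a:cover}.\end{proof}

The bound in \cite{jb} places no restriction on $M$, and is used there to conclude that coverage tends to $1-\alpha$ as $K$ and $n$ grow. With a consistent pilot, letting $K\to\infty$ and then $n\to\infty$ would give $0.95\le0.8$.

\section{Discussion}\label{disc}
We derived the Edgeworth expansion for strong Gaussian factors from the expansion of $\chi^2_n$, using one rotation and one Schur complement. The MP and Bai-Silverstein quantities in (\ref{poly}) play no role at this order, because the polynomial tends to the chi-square polynomial.

The argument has two limits. It relies on normality and on \ref{b3}, so it does not recover the fixed-spike results of \cite{yj,whb}, where the noise does contribute. Also, Proposition \ref{counter} shows that some separation condition is necessary, but we do not claim that \ref{b4} is the weakest one.

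\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem}}\label{a:lem}
If $r=1$, then $y=S$ and $Q=0$, so let $r\ge2$. We have
\[
\max(n-w,0)\,L\preceq L^{1/2}G^\top GL^{1/2}\preceq(n+w)L,
\]
so \ref{f1} gives $|y-n|\le w$. Also $|S-n|\le w$, and hence $|y-S|\le2w$.

If $8w\Delta/n>1$, the claim is immediate:
\[
|y-S|+|Q|\le2w+\Delta|\xi|^2\le2w\Big(\frac{8w\Delta}n\Big)^2+\Delta|\xi|^2\,\frac{8w\Delta}n .
\]

Now let $8w\Delta/n\le1$, so that $y\ge7n/8$. Let $G_-$ be $G$ without its $i^{th}$ column, and put
\[
D=\diag(1-l_i/l_j)_{j\ne i},\qquad B=G_-^\top G_--yI.
\]
Then $Q=-\xi^\top D^{-1}\xi$, $\|D^{-1}\|\le\Delta$ and $\|B\|\le2w$. By the definition of $y$, the matrix $G^\top G-yl_iL^{-1}$ is singular. With the index $i$ listed first, this matrix is
\[
\begin{pmatrix}S-y&\sqrt S\,\xi^\top\\ \sqrt S\,\xi&yD+B\end{pmatrix}.
\]
Since $\|(yD)^{-1}B\|\le2w\Delta/y\le2/7$, the lower block is invertible and $\|(yD+B)^{-1}\|\le2\Delta/y$. Its Schur complement must therefore vanish, that is, $y-S=-S\,\xi^\top(yD+B)^{-1}\xi$. Subtracting $Q$,
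\[
y-S-Q=\xi^\top(yD+B)^{-1}\big[(y-S)I+BD^{-1}\big]\xi .
\]
The right side is at most $(2\Delta/y)(2w+2w\Delta)|\xi|^2\le10\Delta^2w|\xi|^2/n$ in absolute value. \qed

\subsection{Proof of Proposition \ref{prop}}\label{a:prop}
The rows of $\X$ are independent $N(0,I_p+\Lambda\Theta\Lambda^\top)$ vectors. Complete $\Lambda$ to an orthogonal matrix $O$. Then $\X O=(GL^{1/2},N)$, where $G$ is $n\times r$, $N$ is $n\times(p-r)$, and their entries are independent $N(0,1)$ variables. Hence
\begin{equation}\label{split}
\X\X^\top=GLG^\top+NN^\top .
\end{equation}
For any matrix $A$, the nonzero eigenvalues of $AA^\top$ and $A^\top A$ agree. So $\lambda_i(\X\X^\top)=n\hat l_i$ and $\lambda_i(GLG^\top)=l_iy$, with $y$ as in Lemma \ref{lem}. By \ref{f1},
\[
0\le n\hat l_i/l_i-y\le\|N\|^2/l_i .
\]

Define $S,\xi,Q,w$ by (\ref{defs}). Then $S\sim\chi^2_n$. Given $v_i$, the $\xi_j$ are projections of independent standard normal vectors on a fixed unit vector. Thus $\xi\sim N(0,I_{r-1})$ is independent of $v_i$, and hence of $S$.

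For every $k$, \ref{f2} gives $\|w\|_k\le C_k\sqrt{nr}$ and $\big\|\|N\|^2\big\|_k\le C_kn$. Minkowski's inequality gives $\big\||\xi|^2\big\|_k\le C_kr$. By Lemma \ref{lem} and the Cauchy-Schwarz inequality, $R=n\hat l_i/l_i-S-Q$ satisfies
\[
\|R\|_k\le C_k\Big(\frac{r^{3/2}\Delta^2}{\sqrt n}+\frac n{l_i}\Big)\le C_kn^{-\eta},
\]
where the last step uses \ref{b3}, \ref{b4} and $\eta\le\delta$. \qed

\subsection{Proof of Theorem \ref{main}}\label{a:main}
All estimates are uniform in $x$. The functions $\Psi_n$, $\Psi_n'$, $x\Psi_n'$ and $\Psi_n''$ are bounded uniformly in $n$. In particular,
\begin{equation}\label{affine}
|\Psi_n(u+sx)-\Psi_n(x)|\le C(|u|+|s-1|)\qquad(u\in\mathbb R,\ s>0).
\end{equation}
Indeed, the shift costs at most $C|u|$, and the dilation costs at most $C\min(1,|\log s|)$.

Put $\rho^\circ=l_i(1+EQ/n)$ and $\sigma^\circ=\sqrt2\,l_i$, and note that $EQ=\sum_{j\ne i}c_j$. By Proposition \ref{prop},
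\[
T:=\frac{n^{1/2}(\hat l_i-\rho^\circ)}{\sigma^\circ}=U+V+\frac R{\sqrt{2n}},\qquad U=\frac{S-n}{\sqrt{2n}},\quad V=\frac{Q-EQ}{\sqrt{2n}} .
\]

\emph{Step 1: removing $V$.} The variable $V$ is centered and independent of $U$, and $EV^2=n^{-1}\sum_{j\ne i}c_j^2\le r\Delta^2/n=o(n^{-1/2})$. Conditioning on $V$, and then using \ref{f3} and Taylor's formula,
\[
P(U+V\le x)=E\,\Psi_n(x-V)+o(n^{-1/2})=\Psi_n(x)+O(EV^2)+o(n^{-1/2}).
\]

\emph{Step 2: removing $R$.} This is the usual delta method \cite[Section 2.7]{hall}. Markov's inequality with $k\ge2/\eta$ gives $P(|R|>n^{-\eta/2})=O(n^{-1})$. Therefore, with $\epsilon_n=n^{-(1+\eta)/2}$,
\[
P(U+V\le x-\epsilon_n)-O(n^{-1})\le P(T\le x)\le P(U+V\le x+\epsilon_n)+O(n^{-1}).
\]
By Step 1 and (\ref{affine}),
\begin{equation}\label{Texp}
P(T\le x)=\Psi_n(x)+o(n^{-1/2}).
\end{equation}

\emph{Step 3: centering and scaling.} For any $\rho_i$ and $\sigma_i>0$, the left side of (\ref{edge}) equals $P(T\le u+sx)$, where $u=n^{1/2}(\rho_i-\rho^\circ)/\sigma^\circ$ and $s=\sigma_i/\sigma^\circ$. Condition (\ref{parm}) says exactly that $|u|+|s-1|=o(n^{-1/2})$. Under it, (\ref{affine}) and (\ref{Texp}) give (\ref{edge}) with $p_1(x)=\frac{\sqrt2}3(1-x^2)$.

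For the exact moments we have $u=ET$ and $s=(\Var T)^{1/2}$. Since $U+V$ has mean zero and variance $1+EV^2$,
\[
|u|\le\frac{\|R\|_1}{\sqrt{2n}},\qquad \Big|s-\sqrt{1+EV^2}\Big|\le\frac{\|R\|_2}{\sqrt{2n}} .
\]
So the exact moments satisfy (\ref{parm}).

\emph{Step 4: the polynomial.} Since $|EQ|\le r\Delta=o(n)$, (\ref{parm}) gives $\rho_i/l_i\to1$, and so $\rho_i\to\infty$. Hence $h(\lambda)=\rho_ig(\lambda)=\rho_i/(\rho_i-\lambda)$ tends to $1$ uniformly on bounded intervals. It follows that $F_{\gamma_n}(h^2)\to1$, $F_{\gamma_n}(h^3)\to1$ and, by (\ref{mu}), $\mu(h)\to\mu(1)=0$. The coefficients in (\ref{poly}) do not change when $g$ is replaced by $h$. Therefore
\[
\tfrac16\kappa_2^{-3/2}\kappa_3\to\frac{8}{6\cdot2^{3/2}}=\frac{\sqrt2}3,\qquad\kappa_2^{-1/2}\mu(g)\to0 .
\]
As $(1+x^2)\phi(x)$ is bounded, the two polynomials give the same expansion up to $o(n^{-1/2})$. \qed

\medskip
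\emph{Verification of Remark \ref{mcrem}.} Here $u$ and $s$ are the sample mean and standard deviation of $M$ independent copies of $T$. The norm $\|T\|_4$ is bounded, because $\|U\|_4\le C$, $\|V\|_4\le Cr\Delta/\sqrt n\le C$ and $\|R\|_4\le C$. Thus
\[
E|u|+E|s-1|\le E|u|+E|s^2-1|\le|ET|+|\Var T-1|+CM^{-1/2}=o(n^{-1/2}).
\]
Now condition on the copies, apply (\ref{affine}) and (\ref{Texp}), and take expectations.

\subsection{Proof of Proposition \ref{counter}}\label{a:counter}
(a) The largest eigenvalue of a subsampled covariance matrix is at most its trace, and each feature has variance $1+\theta_1/p$. Hence $E\rho^\star\le(p+\theta_1)/b=o(l_1)$, and $\rho^\star/l_1\to0$ in probability. On the other hand, $\hat l_1/l_1\to1$ in probability by Proposition \ref{prop}.

(b) By (\ref{split}), $l_2GG^\top\preceq\X\X^\top\preceq l_1GG^\top+\|N\|^2I$. Since $l_1-l_2=1$ and $l_1>n^2$, \ref{f1} and \ref{f2} show that $n\hat l_1/l_1-\lambda_1(G^\top G)\to0$ in probability. For $W=n^{-1/2}(G^\top G-nI_2)$, the central limit theorem gives
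\[
\lambda_1(W)=\frac{W_{11}+W_{22}}2+\sqrt{\Big(\frac{W_{11}-W_{22}}2\Big)^2+W_{12}^2}\ \xrightarrow{\ \mathcal L\ }\ \zeta_1+\sqrt{\zeta_2^2+\zeta_3^2},
\]
where $\zeta_1,\zeta_2,\zeta_3$ are independent $N(0,1)$ variables. This is the limit for a double root found by Anderson (1963) \cite{anderson}. Its third cumulant is that of the Rayleigh law, $(\pi-3)\sqrt{\pi/2}\ne0$, so it is not normal. Thus $n^{1/2}(\hat l_1/l_1-1)$ has a nondegenerate, non-normal limit. By the convergence of types theorem, no other deterministic affine normalization has a nondegenerate normal limit. \qed

\subsection{Proof of Proposition \ref{cover}}\label{a:cover}
Put $t_{K,M}=\min_\beta|\bar r_\beta-r-1|/\hat\omega_\beta$. On the event $\{r_0=r\}$, the interval contains $r$ exactly when $t_{K,M}\le z_{1-\alpha/2}$. Let $m_\beta$ and $\omega_\beta$ be the conditional mean and standard deviation of one preliminary estimate given $\X$. Put $\tau=\min_\beta|m_\beta-r-1|/\omega_\beta$, which does not depend on $M$.

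By the strong law of large numbers, applied conditionally on $\X$, we have $t_{K,M}\to\sqrt M\,\tau$ almost surely in $[0,\infty]$ as $K\to\infty$. (If $\omega_\beta=0$, the corresponding ratio already equals its limit.) Since $z_{0.975}<2$ and $z_{0.9}>1$,
\[
\limsup_KP(t_{K,4M}\le z_{0.975})\le P(\sqrt M\,\tau\le1)\le\liminf_KP(t_{K,M}\le z_{0.9}).
\]
The two outer probabilities each differ from the corresponding coverage probability by at most $P(r_0\ne r)$. \qed

\end{document}
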